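# Successive Convexification with Non-Smooth State Constraints: Generic Convergence in Logarithmically Many Successions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the project-and-linearize Successive Convexification (SCvx) algorithm for optimal control with convex keep-out zones. Its original convergence theorem shows that limit points are stationary, for $C^2$ constraints that satisfy LICQ and Slater's condition. We allow arbitrary convex zones and keep only Slater's condition. For almost every linear perturbation of the cost, every run of the unmodified algorithm converges along a path of finite length. Under a random perturbation, the expected number of successions that lower the cost by more than $\varepsilon$ is $O(\log(1/\varepsilon))$, even from the worst initial point. The logarithm is optimal, and its coefficient must grow exponentially with the dimension. The iterates converge linearly if the zones are smooth. They also do so for almost every translation of arbitrary zones, with no constraint qualification. Strong convexity, semi-algebraicity and the Kurdyka–Łojasiewicz property are not assumed.

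*Keywords:* Optimal control, State constraints, Successive convexification, Non-smooth optimization, Smoothed complexity

## 1. Introduction

A vehicle that must stay outside a collection of convex regions has a non-convex planning problem, even when its dynamics and cost are convex. A practical response, going back to Rosen (1966), is to replace each region by a half-space, solve the resulting convex program, and repeat. For onboard use, one needs to know whether the computed trajectories settle down and how many convex programs will be solved.

Mao et al. (2017) obtain the half-spaces by projecting the current point onto each zone. Their main result (Theorem 11 there) says that a limit point of the iterates solves the problem convexified at that point. It assumes $C^2$ constraints, the Linear Independence Constraint Qualification (LICQ) and Slater's condition. It gives neither convergence of the sequence nor a bound on the number of successions. Lu (2012) proves a related statement about limit points. Liu et al. (2018) give a convergence theorem for smooth, strictly convex costs and piecewise smooth obstacles. Mao and Açıkmeşe (2021) admit non-smooth zones and infeasible initial points, retain both constraint qualifications, and report a superlinear rate. Example 12 below shows that those qualifications alone cannot give better than a linear rate.

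Stronger conclusions for related methods rest on additional structure. Luo et al. (2024) prove convergence of trust-region SCvx near sharp minima, and Messerer et al. (2021) describe local linear rates at smooth nondegenerate solutions. Bolte and Pauwels (2016), Yu et al. (2021) and Liu and Pan (2025) obtain convergence of the whole sequence from strongly convex subproblems and the Kurdyka–Łojasiewicz property, with rates that depend on its exponent. Le Thi et al. (2018) treat the difference-of-convex algorithm (DCA) for subanalytic data. In the worst case, DCA needs a number of iterations polynomial in the inverse tolerance (Gratton and Toint, 2026).

We replace these structural assumptions by an arbitrarily small linear perturbation of the cost, in the spirit of smoothed analysis (Spielman and Teng, 2004). For semi-algebraic problems, such perturbations are known to remove degeneracy (Drusvyatskiy et al., 2016). Our data are arbitrary convex sets and functions. The feasible set may have re-entrant corners, so the problem need not be weakly convex or Clarke regular.

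The main tool is adapted from the cap covering method of Ewald et al. (1970). Pavlica and Zajíček (2007) and Fu et al. (2017) applied that method to differences of convex functions, and the generic finiteness of critical points is essentially contained in their work. We cover *approximately* critical points together with their costs. This lets us count successions and rule out oscillation between distant points of nearly equal cost. The contributions are:

- Convergence of every run, with finite length, for almost every perturbation, and an explicit $O(\log(1/\varepsilon))$ bound on the expected number of successions. Neither smoothness nor LICQ is needed (Theorem 7).
- A linear rate for smooth zones, and for generically placed non-smooth zones without Slater's condition (Theorem 10).
- Examples showing that the logarithm, an exponential dependence on dimension, and the exceptional set of perturbations are unavoidable (Section 4).

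## 2. Successive Convexification

### 2.1 Problem Formulation

The starting point is the discrete optimal control problem

$$
\min \sum_i \phi(x_i,u_i)\quad\text{s.t.}\quad x_{i+1}-x_i=f(x_i,u_i),\quad h(x_i)\ge0,\quad x_i\in X_i,\quad u_i\in U_i .
$$

Here $\phi$ and the components of $f$ and $h$ are finite convex functions, and $X_i,U_i$ are convex and compact. Stack the states and controls into $y\in\mathbb R^N$, and let $g(y)$ collect the defects $f(x_i,u_i)-x_{i+1}+x_i$. Following Mao et al. (2017), relax $g=0$ to $g\ge0$ and add the convex penalty $\lambda\sum_j\max(g_j,0)$, which equals $\lambda\|g\|_1$ at feasible points. With $q=(g,h)$, the result has the form

$$
\min\{P(y)\mid y\in F\},\qquad F=\{y\in Y\mid q_j(y)\ge0,\ j=1,\dots,M\}. \tag{1}
$$

Like the original convergence theorem, our results concern (1).

**Hypothesis 1 (Convexity).** The set $Y$ is convex and compact, with diameter $D>0$, and $F\neq\emptyset$. The cost $P$ is convex and $L$-Lipschitz on $Y$, with $L>0$. Each $q_j:\mathbb R^N\to\mathbb R$ is convex and takes a negative value.

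The last requirement loses nothing, since a constraint that is never violated can be deleted. It implies that the *zone* $K_j=\{q_j\le0\}$ has interior $\{q_j<0\}$. The set $Y$ may have empty interior, so linear dynamics can be placed in $Y$ and enforced exactly. We extend $P$ to the convex $L$-Lipschitz function $\min_{y'\in Y}\{P(y')+L\|y-y'\|\}$ on $\mathbb R^N$.

For a *tilt* $v\in\mathbb R^N$, put

$$
P_v(y)=P(y)-v^\top y .
$$

Tilting changes cost differences on $Y$ by at most $\|v\|D$ and leaves $F$ unchanged. Throughout, $\mathbb B$ is the closed Euclidean unit ball, and "almost every" refers to Lebesgue measure.

### 2.2 Project and Linearize

Let $z$ lie outside the interior of every zone, and let $\bar z_j$ be its projection onto $K_j$. If $z\notin K_j$, set $n_j=(z-\bar z_j)/\|z-\bar z_j\|$. Otherwise let $n_j$ be any unit outer normal of $K_j$ at $z$. The *cuts* at $z$ are

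$$
l_j(y)=n_j^\top(y-\bar z_j),\qquad j=1,\dots,M .
$$

Write $\mathcal L(z)$ for the set of tuples $l=(l_1,\dots,l_M)$ obtained in this way, and define

$$
F_l=\{y\in Y\mid l(y)\ge0\},\qquad \Phi_v(l)=\min_{y\in F_l}P_v(y).
$$

For differentiable $q$, the cuts are unique and agree with those of Mao et al. (2017) up to positive factors.

Let $d_j$ be the supremum of all affine functions that have unit gradient and are nonpositive on $K_j$. This is the signed distance to $K_j$. It is convex and $1$-Lipschitz, negative in the interior of $K_j$, and equal to $\operatorname{dist}(\cdot,K_j)$ elsewhere.

**Lemma 2 (Invariance).** Let $z\in F$. Then $l\in\mathcal L(z)$ if and only if each $l_j$ is affine with unit gradient, $l_j\le d_j$, and $l_j(z)=d_j(z)$. Consequently $z\in F_l\subseteq F$, and the set of pairs $(z,l)$ with $z\in F$ and $l\in\mathcal L(z)$ is compact.

*Proof.* A cut has these properties by construction. Conversely, suppose $l_j$ has them, with gradient $n_j$. Then

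$$
0\ge l_j(\bar z_j)=\|z-\bar z_j\|-n_j^\top(z-\bar z_j)\ge0 .
$$

Equality holds throughout and $l_j\le0$ on $K_j$, so $l_j$ is a cut. The inclusions follow from $l_j(z)\ge0$ and $l_j\le d_j$. The conditions on $(z,l)$ are closed and bound its coefficients. ∎

### 2.3 The SCvx Algorithm

> **Algorithm 1** (Mao et al., 2017, applied to $P_v$)
>
> **input** A point $z^{(0)}\in F$. For $k=0,1,\dots$:
>
> **step 1** Project $z^{(k)}$ onto each zone.
>
> **step 2** Choose $l^{(k)}\in\mathcal L(z^{(k)})$.
>
> **step 3** Let $z^{(k+1)}$ be any minimizer of $P_v$ on $F_{l^{(k)}}$.

We analyze a slightly larger class of sequences. A *run* is a sequence $z^{(k)}\in F$, with cuts $l^{(k)}\in\mathcal L(z^{(k)})$, such that

$$
P_v(z^{(k+1)})\le\Phi_v(l^{(k)}). \tag{2}
$$

By Lemma 2, the decreases

$$
\Delta_k=P_v(z^{(k)})-P_v(z^{(k+1)})
$$

are nonnegative. In practice the algorithm is stopped once $\Delta_k\le\varepsilon$.

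A point $z\in F$ is *stationary* if $P_v(z)=\Phi_v(l)$ for some $l\in\mathcal L(z)$. For smooth zones, this is the fixed-point property in the original theorem. Every local minimizer of $P_v$ on $F$ is stationary, because $F_l$ is a convex subset of $F$ containing it.

## 3. Convergence Analysis

We use one constraint qualification, which Lemma 8 will show to be generic.

**Hypothesis 3 (Slater's condition).** For each $z\in F$ and $l\in\mathcal L(z)$, some $\hat y\in Y$ satisfies $l_j(\hat y)>0$ for all $j$.

This holds whenever the sets $F_l$ have interior points, as assumed by Mao et al. (2017). By the compactness in Lemma 2, there is $\sigma>0$ such that $\hat y$ can always be chosen with $l_j(\hat y)\ge\sigma$ for all $j$. Set

$$
\rho=2LD/\sigma,\qquad \Lambda=3L+(2M+1)\rho .
$$

For a convex function $G$ and $\delta\ge0$, recall the approximate subdifferential

$$
\partial_\delta G(x)=\{a\mid G(y)\ge G(x)+a^\top(y-x)-\delta\ \text{ for all }y\}.
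$$

Given finite convex functions $G$ and $H$, write $E_v(x)=G(x)-H(x)-v^\top x$. Call $x$ *$\delta$-critical for $v$* if some $b\in\partial H(x)$ satisfies $b+v\in\partial_\delta G(x)$.

The first lemma shows that a small decrease occurs only at an approximately critical point of one fixed pair $G,H$.

**Lemma 4 (Reduction).** Assume Hypotheses 1 and 3, and let $\|v\|\le L$. For every run and every $k$, there is $\mu\ge0$ with $\|\mu\|_1\le\rho$ and

$$
P_v(y)-\mu^\top l^{(k)}(y)\ge P_v(z^{(k)})-\Delta_k\qquad\text{for all }y\in Y. \tag{3}
$$

Moreover, $z^{(k)}$ is $\Delta_k$-critical for $v$ with respect to

$$
G=P+(2L+\rho)\operatorname{dist}(\cdot,Y)+\rho\sum_j\max(d_j,0),\qquad H=\rho\sum_jd_j .
$$

These functions are convex, their Lipschitz constants sum to at most $\Lambda$, and $E_v=P_v$ on $F$.

*Proof.* Write $z=z^{(k)}$ and $l=l^{(k)}$. Lagrange duality under Slater's condition gives $\mu\ge0$ with $P_v-\mu^\top l\ge\Phi_v(l)$ on $Y$. Together with (2), this is (3). Evaluation at $\hat y$ gives $\sigma\|\mu\|_1\le P_v(\hat y)-\Phi_v(l)\le2LD$.

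The left side of (3) is $(2L+\rho)$-Lipschitz. After $(2L+\rho)\operatorname{dist}(y,Y)$ is added to it, the inequality therefore holds on all of $\mathbb R^N$. Also $\rho\max(d_j,0)\ge(\rho-\mu_j)l_j$, since $0\le\mu_j\le\rho$. Hence

$$
G(y)-v^\top y-\rho\sum_jl_j(y)\ge P_v(z)-\Delta_k\qquad\text{for all }y\in\mathbb R^N .
$$

At $y=z$ the left side equals $P_v(z)$. Thus $b=\rho\sum_jn_j$ satisfies $b+v\in\partial_{\Delta_k}G(z)$, and $b\in\partial H(z)$ by Lemma 2. The last assertion follows from the definitions. ∎

In the next two lemmas, $G$ and $H$ are arbitrary convex functions on $\mathbb R^N$ whose Lipschitz constants sum to at most $1$. Put $A=4(N+1)$. We need two classical facts about a convex body $S\subset\mathbb R^N$.

- The difference body satisfies $\operatorname{vol}(S-S)\le\binom{2N}{N}\operatorname{vol}S\le4^N\operatorname{vol}S$ (Rogers and Shephard, 1957).
- If $\psi$ is affine and nonnegative on $S$, then $\max_S\psi$ is at most $N+1$ times its value at the centroid. Indeed, shrinking $S$ by a factor $\theta$ toward a maximizer shows that $\psi\ge(1-\theta)\max_S\psi$ on a fraction at least $\theta^N$ of $S$. Integration over $\theta\in[0,1]$ gives the claim.

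**Lemma 5 (Covering).** For $0<\delta\le1$, there are finitely many points $p_i\in\mathbb B$ and convex bodies $V_i$, each containing a ball of radius $\sqrt\delta$, such that

$$
\sum_i\operatorname{vol}V_i\le(32A)^N\operatorname{vol}\mathbb B \tag{4}
$$

and the following holds. Whenever $x\in\mathbb B$ is $\delta$-critical for a tilt $v$, some index $i$ satisfies

$$
v\in V_i,\qquad\|x-p_i\|\le\sqrt{2A\delta},\qquad|E_v(x)-E_v(p_i)|\le2A\delta . \tag{5}
$$

*Proof.* Let $W=G+H+\frac12\|\cdot\|^2$ and $S(x)=\partial_\delta W(x)$ for $x\in\mathbb B$. By strong convexity, $S(x)$ contains the ball of radius $\sqrt{2\delta}$ about any subgradient of $W$ at $x$. For $s\in S(x)$ and a unit vector $e$, we have $s^\top e\le W(x+e)-W(x)+\delta\le4$. So $S(x)$ is a convex body in $4\mathbb B$.

Let $o(x)$ be the centroid of $S(x)$, and let $S'(x)=\frac12(o(x)+S(x))\subseteq S(x)$. Choose a maximal family of points $p_i\in\mathbb B$ for which the sets $S'(p_i)$ are pairwise disjoint. The volumes of these sets are bounded below, so the family is finite, and

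$$
\sum_i\operatorname{vol}S(p_i)=2^N\sum_i\operatorname{vol}S'(p_i)\le8^N\operatorname{vol}\mathbb B .
$$

Pick $a_i\in\partial G(p_i)$ and $b_i\in\partial H(p_i)$, and define

$$
T_i=\partial_{A\delta}W(p_i),\qquad V_i=a_i-b_i+(T_i-T_i).
$$

Since $T_i\supseteq S(p_i)$, the set $V_i$ contains a ball of radius $\sqrt\delta$. Shrinking $T_i$ by the factor $1/A$ toward a subgradient of $W$ at $p_i$ maps it into $S(p_i)$. Therefore $\operatorname{vol}V_i\le(4A)^N\operatorname{vol}S(p_i)$, which proves (4).

Now fix $x\in\mathbb B$. By maximality, there are an index $i$ and a point $s'\in S'(x)\cap S'(p_i)$. Consider the affine function

$$
\psi(s)=W(p_i)-W(x)-s^\top(p_i-x)+\delta .
$$

The definition of $\partial_\delta W$ gives $\psi\ge0$ on $S(x)$ and $\psi\le2\delta$ on $S(p_i)$. Since $s'$ is the midpoint of $o(x)$ and a point of $S(x)$, we get $\psi(o(x))\le2\psi(s')\le4\delta$. The centroid inequality then gives $\psi\le A\delta$ on $S(x)$.

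Suppose that $b\in\partial H(x)$ and $b+v\in\partial_\delta G(x)$. Then $s=(b+v)+b+x$ lies in $S(x)$, and

$$
\psi(s)=\alpha+\beta+\tfrac12\|p_i-x\|^2,
$$

where

$$
\begin{aligned}
\alpha&=G(p_i)-G(x)-(b+v)^\top(p_i-x)+\delta\ge0,\\
\beta&=H(p_i)-H(x)-b^\top(p_i-x)\ge0 .
\end{aligned}
$$

Each of the three terms is therefore at most $A\delta$. This bounds $\|x-p_i\|$. It also bounds $E_v(p_i)-E_v(x)=\alpha-\delta-\beta$ as claimed.

Finally, $b+v\in\partial_\alpha G(p_i)$ and $b\in\partial_\beta H(p_i)$. Hence both $(b+v)+b_i+p_i$ and $a_i+b+p_i$ belong to $T_i$. Subtracting them gives $v\in V_i$. ∎

Fix one such covering for each $\delta=2^{-m}$, $m=0,1,\dots$, and let $c_m(v)$ be the number of its sets $V_i$ that contain $v$. By (4),

$$
\int_{\mathbb R^N}c_m(v)\,dv\le(32A)^N\operatorname{vol}\mathbb B . \tag{6}
$$

The bound does not depend on $m$, and this will produce the logarithmic count. To control the iterates as well as their costs, we show that distant approximately critical points cannot have nearly equal costs.

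**Lemma 6 (Finiteness and separation).** For almost every $v$, the following hold.

(a) Only finitely many points of $\mathbb B$ are $0$-critical for $v$.

(b) There is $C(v)<\infty$ such that, for every $\delta\ge0$, any two $\delta$-critical points $x,x'\in\mathbb B$ with $|E_v(x)-E_v(x')|\le\delta$ satisfy $\|x-x'\|\le C(v)\delta^{1/4}$.

*Proof.* (a) For every $m$, the $0$-critical points are covered by $c_m(v)$ balls of radius $(2A\,2^{-m})^{1/2}$. Their number is thus at most $\liminf_mc_m(v)$. This is finite almost everywhere by (6) and Fatou's lemma.

(b) Fix $\delta=2^{-m}$. The constants $C_1,C_2$ below depend only on $N$. Tile the space of tilts by cubes $Q$ of diameter $\sqrt\delta$, and let $c(Q)$ count the sets $V_i$ that meet $Q$. A cube meeting $V_i$ lies in $V_i+\sqrt\delta\,\mathbb B$, which lies in a translate of $2V_i$. Hence (4) gives

$$
\sum_Qc(Q)\operatorname{vol}Q\le C_1 .
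$$

Discard the cubes with $c(Q)>\delta^{-1/8}$. Their total volume is at most $C_1\delta^{1/8}$.

In each remaining cube, consider every pair $V_i,V_j$ that meet it and have $\|p_i-p_j\|\ge\delta^{1/4}$. For each such pair, discard the tilts in the cube with

$$
|E_v(p_i)-E_v(p_j)|\le5A\delta .
$$

The difference is affine in $v$, with gradient $p_j-p_i$. The inequality therefore defines a slab of width at most $10A\delta^{3/4}$, which occupies a fraction at most $C_2\delta^{1/4}$ of the cube. The volume discarded in this step is at most

$$
\sum_{c(Q)\le\delta^{-1/8}}c(Q)^2\,C_2\delta^{1/4}\operatorname{vol}Q\le C_1C_2\delta^{1/8}.
$$

These volumes are summable over $m$. By the Borel–Cantelli lemma, almost every $v$ is discarded for only finitely many $m$.

Suppose $v$ is not discarded at $\delta=2^{-m}$, and let $x,x'$ be as in (b), with indices $i,j$ from (5). Then $v\in V_i\cap V_j$ and $|E_v(p_i)-E_v(p_j)|\le(4A+1)\delta$. This forces $\|p_i-p_j\|<\delta^{1/4}$, so

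$$
\|x-x'\|\le\delta^{1/4}+2\sqrt{2A\delta}.
$$

Rounding up to a power of two proves (b) for all small $\delta>0$, and hence for $\delta=0$. Larger $\delta$ are covered by increasing $C(v)$, since $\|x-x'\|\le2$. ∎

We can now prove the main result. Part (a) with $v=0$ contains the theorem of Mao et al. (2017), and parts (b) and (c) are the new conclusions.

**Theorem 7 (Global convergence).** Assume Hypotheses 1 and 3.

(a) For every $v$, each limit point of each run is stationary, and its cost is $\inf_kP_v(z^{(k)})$.

(b) For almost every $v$, there are finitely many stationary points, and every run converges to one of them. For every $p>0$,

$$
\sum_k\|z^{(k+1)}-z^{(k)}\|^p\le C(v,p)<\infty,
$$

with the same constant for all runs.

(c) Let $0<r\le L$ and $0<\varepsilon<\Lambda D$. There is a Borel function $\nu_\varepsilon$ such that every run with tilt $v\in r\mathbb B$ has at most $\nu_\varepsilon(v)$ indices $k$ with $\Delta_k>\varepsilon$. For $v$ uniform on $r\mathbb B$,

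$$
\mathbb E\,\nu_\varepsilon(v)\le32(N+1)\left(\frac{128(N+1)\Lambda}{r}\right)^{N}\left\lceil\log_2\frac{\Lambda D}{\varepsilon}\right\rceil . \tag{7}
$$

For almost every fixed $v\in r\mathbb B$, we have $\nu_\varepsilon(v)=O\big(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^2\big)$ as $\varepsilon\to0$.

*Proof.* (a) The costs are nonincreasing, so a limit point $z^*$ has cost $\inf_kP_v(z^{(k)})$. By Lemma 2, along a subsequence $(z^{(k)},l^{(k)})\to(z^*,l^*)$ with $l^*\in\mathcal L(z^*)$. Let $\hat y$ be a Slater point for $l^*$, and let $y\in F_{l^*}$. For $0<\theta\le1$, the point $y_\theta=(1-\theta)y+\theta\hat y$ satisfies $l^*(y_\theta)>0$. It thus belongs to $F_{l^{(k)}}$ for large $k$ in the subsequence, and (2) gives $P_v(z^*)\le P_v(y_\theta)$. Letting $\theta\to0$ shows that $z^*$ minimizes $P_v$ on $F_{l^*}$.

(c) Take $G,H$ from Lemma 4 and fix $y_0\in Y$. Substitute $y=y_0+Dx$ and divide all costs by $\Lambda D$. The iterates now lie in $\mathbb B$, and the Lipschitz constants sum to at most $1$. The tilt becomes $\tilde v=v/\Lambda$, and the decreases become $\tilde\Delta_k=\Delta_k/(\Lambda D)\le2L/\Lambda\le1$.

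Let $\delta=2^{-m}$, and consider the indices with $\delta/2<\tilde\Delta_k\le\delta$. The corresponding iterates are $\delta$-critical by Lemma 4. By (5), their costs lie in $c_m(\tilde v)$ intervals of length $4A\delta$. Any two of these costs differ by more than $\delta/2$, because the costs are nonincreasing. Each interval therefore contains at most $8A$ of them:

$$
\#\{k\mid2^{-m-1}<\tilde\Delta_k\le2^{-m}\}\le8A\,c_m(\tilde v). \tag{8}
$$

We may thus take

$$
\nu_\varepsilon(v)=8A\sum_{0\le m<\bar m}c_m(v/\Lambda),\qquad\bar m=\lceil\log_2(\Lambda D/\varepsilon)\rceil .
$$

By (6), $\mathbb E\,c_m(v/\Lambda)\le(32A\Lambda/r)^N$, which gives (7). Inequality (6) also shows that

$$
\sum_{m\ge0}\frac{c_m(\tilde v)}{(m+2)\log^2(m+2)}<\infty \tag{9}
$$

for almost every $v$, since the sum has a finite integral. For such $v$, we get $\nu_\varepsilon(v)=O(\bar m\log^2\bar m)$.

(b) Since $L$ may be replaced by any larger integer, it suffices to treat $\|v\|\le L$. Take $v$ such that (9) and the conclusions of Lemma 6 hold at $\tilde v$. A stationary point generates a constant run, so it is $0$-critical by Lemma 4. Lemma 6(a) then gives finiteness.

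In any run, the rescaled iterates with indices $k$ and $k+1$ are both $\delta$-critical for $\delta=\tilde\Delta_k+\tilde\Delta_{k+1}$. Their costs differ by at most $\delta$. Lemma 6(b) yields

$$
\|z^{(k+1)}-z^{(k)}\|\le D\,C(\tilde v)\,(\tilde\Delta_k+\tilde\Delta_{k+1})^{1/4}.
$$

By (8) and (9),

$$
\sum_k\tilde\Delta_k^{\,p/4}\le8A\sum_m2^{-mp/4}c_m(\tilde v)<\infty,
$$

and the bound does not depend on the run. This proves the estimate in (b). With $p=1$, it shows that the run is a Cauchy sequence. Its limit is stationary by (a). ∎

*Remark.* The counting and length estimates use only that the iterates are bounded and that the $k$th is $\Delta_k$-critical. DCA chooses $b_k\in\partial H(x_k)$ and lets $x_{k+1}$ minimize $G(x)-(b_k+v)^\top x$. Convexity of $H$ makes $x_k$ $\delta$-critical with $\delta=E_v(x_k)-E_v(x_{k+1})$. Thus, for any Lipschitz convex $G,H$ and almost every tilt, all bounded DCA sequences also have finite length.

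We next remove Slater's condition by moving the zones. Results of this kind for two convex bodies appear in Schneider (1999).

**Lemma 8 (Slater's condition is generic).** Assume Hypothesis 1. For almost every $t=(t_1,\dots,t_M)\in\mathbb R^{NM}$, the problem with zones $K_j+t_j$ satisfies Hypothesis 3.

*Proof.* Fix an integer $R$ and consider translations with all $\|t_j\|\le R$. Suppose the condition fails at $(z,l)$. By the minimax theorem, some nonzero $\mu\ge0$ satisfies $\mu^\top l\le0$ on $Y$. Let $J$ be the support of $\mu$. Since $l(z)\ge0$, we have $l_j(z)=0$ for $j\in J$. Consequently $z$ maximizes $\sum_{j\in J}\mu_jn_j^\top y$ over $Y$. Also, for $j\in J$, the point $z-t_j$ maximizes $n_j^\top y$ over the compact set $K_j'=K_j\cap(Y+R\mathbb B)$.

For $w=(w_j)_{j\in J}$, define the Lipschitz convex functions

$$
G(w)=\max_{y\in Y}\sum_{j\in J}w_j^\top y,\qquad H(w)=\sum_{j\in J}\max_{y\in K_j'}w_j^\top y .
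$$

They do not depend on $t$. At every point $w=\theta(\mu_jn_j)_{j\in J}$ with $\theta>0$, we have $(z)_{j\in J}\in\partial G(w)$ and $(z-t_j)_{j\in J}\in\partial H(w)$. A whole ray is therefore $0$-critical for the tilt $(t_j)_{j\in J}$. After rescaling, Lemma 6(a) in dimension $N|J|$ places this tilt in a null set. There are countably many choices of $J$ and $R$. ∎

For the rate, we combine the parametrization of Minty (1962) with the following standard fact. Rockafellar (1976) used almost-everywhere differentiability in a similar way for the proximal point method.

**Lemma 9 (Regular values).** Let $\Psi:\mathbb R^d\to\mathbb R^d$ be Lipschitz. For almost every $\omega$, the following holds. If $s^k$ is bounded and $\Psi(s^k)\to\omega$, then $\operatorname{dist}(s^k,Z)=O(\|\Psi(s^k)-\omega\|)$ for some finite set $Z\subseteq\Psi^{-1}(\omega)$.

*Proof.* By Rademacher's theorem, the points where $\Psi$ is not differentiable form a null set, and its Lipschitz image is null. By the area formula, the image of the points with singular derivative is null as well (Evans and Gariepy, 1992, Chapter 3).

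For $\omega$ outside both images, each preimage $s^*$ has a neighborhood on which $\|s-s^*\|\le C\|\Psi(s)-\omega\|$. The closed set $\Psi^{-1}(\omega)$ is then discrete. Take $Z$ to be the set of limit points of $s^k$, which is a compact subset of it. ∎

**Theorem 10 (Linear convergence).** Assume Hypothesis 1, and consider either of the following settings.

(a) Hypothesis 3 holds, and each $q_j$ has a locally Lipschitz gradient.

(b) The zones are $K_j+t_j$, with $t$ outside a null set that depends only on the data. No smoothness or constraint qualification is assumed.

Then, for almost every $v$, every run converges to a stationary point $z^*$. Moreover, there is $\vartheta\in(0,1)$ such that, for large $k$,

$$
P_v(z^{(k+1)})-P_v(z^*)\le\vartheta\,\big(P_v(z^{(k)})-P_v(z^*)\big),\qquad\|z^{(k)}-z^*\|=O(\vartheta^{k/2}).
$$

*Proof.* Convergence follows from Theorem 7 and Lemma 8. As before, we may assume $\|v\|\le L$. Abbreviate $z=z^{(k)}$, $l=l^{(k)}$ and $\Delta=\Delta_k$, and note that $\Delta\to0$. It suffices to prove that, for large $k$,

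$$
\|z-z^*\|^2\le C\Delta,\qquad P_v(z)-P_v(z^*)\le C\Delta . \tag{10}
$$

Indeed, taking $C>1$, the second inequality gives the contraction with $\vartheta=1-1/C$. The first then gives the rate of the iterates, because $\Delta\le P_v(z)-P_v(z^*)$.

*Case (a).* There is $\gamma>0$, depending only on the constraints, with $l_j(y)\ge-\gamma\|y-z\|^2$ for all $y\in F$. To see this, suppose $l_j(y)\le0$. Then $\|y-\bar z_j\|\le\|y-z\|$, and

$$
0\le q_j(y)\le\|\nabla q_j(\bar z_j)\|\,l_j(y)+C\|y-\bar z_j\|^2 .
$$

Since $q_j$ takes a negative value, its gradient is bounded away from zero on compact subsets of $\{q_j=0\}$. This proves the claim. With $\kappa=2\rho\gamma$, inequality (3) now gives

$$
P_v(y)\ge P_v(z)-\Delta-\tfrac\kappa2\|y-z\|^2\qquad\text{for all }y\in F. \tag{11}
$$

Let $\Gamma$ be the set of pairs $(y,\xi)\in F\times\mathbb R^N$ such that

$$
P(y')\ge P(y)+\xi^\top(y'-y)-\kappa\|y'-y\|^2\qquad\text{for all }y'\in F .
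$$

Put $s=\xi+3\kappa y$. Adding the inequalities for two pairs gives $(s-s')^\top(y-y')\ge\kappa\|y-y'\|^2$. Thus $y$ and $\xi$ are Lipschitz functions of $s$ on $\Gamma$. Extend them to Lipschitz maps $\Upsilon$ and $\Psi$ on $\mathbb R^N$. These maps do not depend on $v$, so we may take $v$ as in Lemma 9 for $\Psi$.

Let $y$ minimize $P_v+\kappa\|\cdot-z\|^2$ on $F$. Then $(y,v+2\kappa(z-y))\in\Gamma$. Comparison with $z$ and (11) give $\frac\kappa2\|y-z\|^2\le\Delta$. By Lemma 9, $z$ is within $O(\sqrt\Delta)$ of a finite set $\Upsilon(Z)$. Since $z\to z^*$, the nearest point of that set is eventually $z^*$. This is the first inequality in (10), and (11) with $y=z^*$ gives the second.

*Case (b).* Let $\pi_j$ be the projection onto $K_j$, and let $\pi_0(s)$ minimize $P+\frac12\|\cdot-s\|^2$ on $Y$. All these maps are nonexpansive. For $J\subseteq\{1,\dots,M\}$, define a Lipschitz map of $\mathbb R^{N(1+|J|)}$ into itself by

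$$
\Psi_J\big(s_0,(s_j)_{j\in J}\big)=\Big(s_0-\pi_0(s_0)-\sum_{j\in J}\big(s_j-\pi_j(s_j)\big),\ \big(\pi_0(s_0)-\pi_j(s_j)\big)_{j\in J}\Big).
$$

By Fubini's theorem, for almost every $t$ and then almost every $v$, Lemma 9 applies to every $\Psi_J$ at $\omega_J=(v,(t_j)_{j\in J})$.

Take $\mu$ from (3) and put $a=v+\sum_j\mu_jn_j$. Since $l_j(z)=\|z-\bar z_j\|$, inequality (3) implies

$$
\sum_j\mu_j\|z-\bar z_j\|\le\Delta,\qquad P(y)\ge P(z)+a^\top(y-z)-\Delta\quad\text{for all }y\in Y. \tag{12}
$$

Let $J=\{j\mid\mu_j>\sqrt\Delta\}$, so that $\|z-\bar z_j\|\le\sqrt\Delta$ for $j\in J$. By splitting the run into finitely many subsequences, we may treat $J$ as fixed. Set

$$
s_0=z+a,\qquad s_j=\bar z_j-t_j+\mu_jn_j\quad(j\in J).
$$

Then $\pi_j(s_j)=\bar z_j-t_j$. The point $y=\pi_0(s_0)$ satisfies $P(z)\ge P(y)+(s_0-y)^\top(z-y)$. Adding this to the second inequality in (12) gives $\|y-z\|^2\le\Delta$. Hence

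$$
\Psi_J(s)-\omega_J=\Big(z-y+\sum_{j\notin J}\mu_jn_j,\ (y-\bar z_j)_{j\in J}\Big)=O(\sqrt\Delta).
$$

The vectors $s$ are bounded. Lemma 9 provides $s^*$, from a finite subset of $\Psi_J^{-1}(\omega_J)$, with $\|s-s^*\|=O(\sqrt\Delta)$. As in case (a), $\pi_0(s_0^*)=z^*$ for large $k$, and so $\|z-z^*\|=O(\sqrt\Delta)$.

For $j\in J$, we have $\pi_j(s_j^*)=z^*-t_j$. The vector $w_j=s_j^*-\pi_j(s_j^*)$ is therefore an outer normal of $K_j+t_j$ at $z^*$, and $\|w_j-\mu_jn_j\|=O(\sqrt\Delta)$. Since $w_j^\top(\bar z_j-z^*)\le0$,

$$
\mu_jn_j^\top(z-z^*)\le\mu_j\|z-\bar z_j\|+(\mu_jn_j-w_j)^\top(\bar z_j-z^*)=O(\Delta).
$$

For $j\notin J$, the left side is $O(\Delta)$ because $\mu_j\le\sqrt\Delta$. Finally, (12) with $y=z^*$ gives

$$
P_v(z)-P_v(z^*)\le\Delta+\sum_j\mu_jn_j^\top(z-z^*)\le C\Delta .
$$

This proves (10). ∎

A stationary point need not be a local minimizer of the non-convex problem. Because our results hold for all runs, a classical random search step (Solis and Wets, 1981) can be added without losing any of them.

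Fix any $\eta>0$. At each succession of Algorithm 1, also draw $w$ uniformly from $z^{(k)}+\eta\mathbb B$. If $w$ lies outside all zones, form the cuts at $w$ and solve that subproblem too, when it is feasible. Keep the solution of lower cost. Ties and normals are chosen measurably from the information available so far.

**Corollary 11 (Local optimality).** Assume Hypotheses 1 and 3. The modified algorithm produces a run, so Theorems 7 and 10 apply to it. For almost every $v$, with probability one, its limit $z^*$ is the unique minimizer of $P_v$ on $\{y\in F\mid\|y-z^*\|<\eta\}$.

*Proof.* The cuts at $w$ satisfy $l_j\le d_j$, so the iterates are feasible and obey (2). By Hypothesis 3, the points of $Y$ with all $d_j>0$ are dense in $F$. Fix a countable dense set of such points, and let $y$ be one of them.

On the event $\|y-z^*\|<\eta$, some ball about $y$, of rational radius less than $\frac12\min_jd_j(y)$, lies in the sampling ball for all large $k$. By the conditional Borel–Cantelli lemma, almost surely on this event some draw $w$ lands in it. The cuts at $w$ then satisfy $l_j(y)\ge d_j(y)-2\|y-w\|>0$, so $P_v(z^*)\le P_v(y)$.

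By density, $z^*$ is a minimizer on the stated set. Any other minimizer there is stationary and has the same cost, so it equals $z^*$ by Lemma 6(b) with $\delta=0$. ∎

## 4. Analytical Examples

The following examples can be solved by hand, and they mark the limits of the results above.

**Example 12 (The logarithm and the linear rate are optimal).** Let $Y=[-2,2]^2$, $q(y)=\|y\|^2-1$ and $P(y)=\frac12\|y\|^2$. The data are smooth, and both constraint qualifications of Mao et al. (2017) hold. Take $0<\|v\|<1$, and let $n=z^{(k)}/\|z^{(k)}\|$ make an angle $\theta_k\in(0,\pi)$ with $v$. The next iterate is $v+(1-n^\top v)n$, so

$$
\theta_{k+1}=\theta_k-\arctan(\|v\|\sin\theta_k),\qquad P_v(z^{(k+1)})=\tfrac12(1-\|v\|\cos\theta_k)^2-\tfrac12\|v\|^2 .
$$

Thus $\theta_k\to0$ and $\theta_{k+1}/\theta_k\to1-\|v\|$, while $\Delta_k$ is of order $\theta_k^2$. For all these tilts, convergence is exactly linear, and the number of decreases above $\varepsilon$ is of order $\log(1/\varepsilon)$.

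**Example 13 (Exceptional tilts exist).** Keep $Y$ and $q$, and take $v=0$ and $P(y)=\frac12\|y\|^2+\frac14y_2^4$. If $z^{(k)}$ has a small polar angle $\theta_k>0$, the next iterate is $n+s(-\sin\theta_k,\cos\theta_k)$, where

$$
s+\cos\theta_k\,(\sin\theta_k+s\cos\theta_k)^3=0 .
$$

Hence $\theta_{k+1}=\theta_k-(1+o(1))\theta_k^3$. It follows that $\theta_k\sim(2k)^{-1/2}$ and $\Delta_k\sim\theta_k^6$, so the count is of order $\varepsilon^{-1/3}$. Convergence itself can also fail: for $P=0$ and $v=0$, Algorithm 1 may alternate between $(1,0)$ and $(2,0)$.

**Example 14 (A tilt cannot replace Slater's condition).** Let $Y=[0,\frac14]\times\{0\}$ and $P(y)=y_1$. Let the zone be the epigraph of a finite convex function that vanishes for $x\le0$ and equals $e^{-1/x}$ on $(0,\frac12]$. Hypothesis 3 fails at the origin.

For $x>0$, the projection of $(x,0)$ has abscissa $\bar x$ with $x-\bar x=\bar x^{-2}e^{-2/\bar x}$. On $Y$ the cut reads $y_1\ge\bar x-\bar x^2$. For every $\|v\|<1$, the iterates therefore satisfy $z_1^{(k)}\sim1/k$, and the count is of order $\varepsilon^{-1/2}$.

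**Example 15 (Exponential dependence on dimension is necessary).** In the manner of Klee and Minty (1972), we make the algorithm walk through the vertices of a box. Let $n=N-1\ge2$ and $B=\prod_{i=1}^n[0,4^{-i}]$. List the vertices $x_0,\dots,x_m$, where $m=2^n-1$, in reflected Gray code order with the first coordinate changing least often. Put $x_{m+1}=x_m$.

The vertices that share their first $i-1$ coordinates form a consecutive block. Within that block, coordinate $i'\ge i$ changes $2^{i'-i}$ times. The path through the block thus has length at most $2\cdot4^{-i}$.

Let $t_k$ be the length of the path from $x_0$ to $x_k$. Define $\beta_k\in\mathbb R^n$ to be positive in the coordinates where $x_{k+1}$ is positive, and negative in the others. Its entries have magnitude $\frac18$ in the coordinate where $x_k$ and $x_{k+1}$ differ, and magnitude $1$ elsewhere. Put

$$
\alpha_k=\tfrac18(1+4^{-n})t_k,\qquad a_k(x)=\alpha_k+\beta_k^\top(x-x_k),\qquad\tau=\frac1{2\sqrt n}.
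$$

The problem has $Y=B\times[-2,2]$, cost $P(x,s)=-s$, and the single zone

$$
K=\{(x,s)\mid s\ge\tau a_k(x),\ k=0,\dots,m\}.
$$

Here $L=1$ and $D\le5$. We have $\|\tau\beta_k\|\le\frac12$, and $|\tau a_k|\le\frac14$ on $B$. Every cut at a feasible point $(x,s)$ is at least $\operatorname{dist}((x,s),K)+\frac2{\sqrt5}(s+2)\ge\frac12$ at $(x,-2)$. So $\sigma=\frac12$ is admissible, and $\Lambda$ is bounded independently of $N$.

For $k<m$, the function $a_k$ is maximized on $B$ at $x_{k+1}$, with value $\alpha_{k+1}-\frac18\,4^{-n}(t_{k+1}-t_k)$. We claim that

$$
a_j(x_{k+1})\le a_k(x_{k+1})<a_{k+1}(x_{k+1})\qquad\text{for all }j\ne k+1. \tag{13}
$$

The strict inequality is immediate. For $j<k$, use $\max_Ba_j\le\alpha_{j+1}\le\alpha_k$. For $j>k+1$, let $i$ be the first coordinate in which $x_j$ and $x_{k+1}$ differ. That coordinate changes only once in their common block, so it does not change on leaving $x_j$. Therefore

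$$
a_j(x_{k+1})\le\big(\alpha_{k+1}+\tfrac12\,4^{-i}\big)-4^{-i}+\tfrac18\,4^{-i}=\alpha_{k+1}-\tfrac38\,4^{-i},
$$

which proves (13).

By (13), the point $\zeta_{k+1}=(x_{k+1},\tau a_k(x_{k+1}))$ violates only inequality $k+1$ of $K$. Moving along the inward normal $(-\tau\beta_{k+1},1)$ increases the slack of every inequality, because $1+\tau^2\beta_j^\top\beta_{k+1}\ge\frac34$. The projection thus lands on that facet, and the unique cut is $s\le\tau a_{k+1}(x)$.

Let $r=1/(64\sqrt n)$, and let $v=(v_x,v_s)\in r\mathbb B$. For $1\le k<m$, the subproblem at $\zeta_k$ maximizes $((1+v_s)\tau\beta_k+v_x)^\top x$ on $B$. These coefficients have the signs of $\beta_k$ and magnitudes at least $2r$. The unique solution is $\zeta_{k+1}$, and the decrease is at least $2r\,4^{-n}$.

For *every* $v\in r\mathbb B$, Algorithm 1 started at $\zeta_1$ therefore makes $2^{N-1}-2$ decreases larger than $\varepsilon=r\,4^{-n}$, although $\log(1/\varepsilon)=O(N)$. On this family, the coefficient of the logarithm must be $2^{\Omega(N)}$, and (7) gives $2^{O(N\log N)}$.

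## 5. Conclusion

Convexity and Slater's condition suffice for the project-and-linearize algorithm to converge for almost every tilt of the cost. Under a random tilt, its stopping test is met after logarithmically many successions on average. Generic placement of the zones removes the constraint qualification and gives a linear rate. One additional random subproblem per succession makes the limit a strict local minimizer almost surely.

Three questions remain. For non-smooth zones in a fixed position, we bound the number of large steps and the length of the path, but prove no rate for the distance to the limit. Corollary 11 does not bound the time needed to leave a non-minimizing stationary point. A factor $\log N$ also separates the exponents in the upper and lower bounds.

## References

Bolte, J. and Pauwels, E. (2016). Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.*, 41.

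Drusvyatskiy, D., Ioffe, A.D., and Lewis, A.S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26.

Evans, L.C. and Gariepy, R.F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Ewald, G., Larman, D.G., and Rogers, C.A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17.

Fu, J.H.G., Pokorný, D., and Rataj, J. (2017). Kinematic formulas for sets defined by differences of convex functions. *Adv. Math.*, 311.

Gratton, S. and Toint, Ph.L. (2026). Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970.

Klee, V. and Minty, G.J. (1972). How good is the simplex algorithm? In *Inequalities III*. Academic Press.

Le Thi, H.A., Huynh, V.N., and Pham Dinh, T. (2018). Convergence analysis of difference-of-convex algorithm with subanalytic data. *J. Optim. Theory Appl.*, 179.

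Liu, C., Lin, C.-Y., and Tomizuka, M. (2018). The convex feasible set algorithm for real time optimization in motion planning. *SIAM J. Control Optim.*, 56.

Liu, R. and Pan, S. (2025). Convergence analysis of inexact MBA method for constrained upper-$\mathcal C^2$ optimization problems. arXiv:2511.09940.

Lu, Z. (2012). Sequential convex programming methods for a class of structured nonlinear programming. arXiv:1210.3039.

Luo, D., Elango, P., and Açıkmeşe, B. (2024). Remarks on "Successive convexification: A superlinearly convergent algorithm for non-convex optimal control problems". arXiv:2403.00733.

Mao, Y. and Açıkmeşe, B. (2021). SCvx-fast: A superlinearly convergent algorithm for a class of non-convex optimal control problems. arXiv:2112.00108.

Mao, Y., Dueri, D., Szmuk, M., and Açıkmeşe, B. (2017). Successive convexification of non-convex optimal control problems with state constraints. arXiv:1701.00558.

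Messerer, F., Baumgärtner, K., and Diehl, M. (2021). Survey of sequential convex programming and generalized Gauss–Newton methods. *ESAIM Proc. Surveys*, 71.

Minty, G.J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29.

Pavlica, D. and Zajíček, L. (2007). On the directions of segments and $r$-dimensional balls on a convex surface. *J. Convex Anal.*, 14.

Rockafellar, R.T. (1976). Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14.

Rogers, C.A. and Shephard, G.C. (1957). The difference body of a convex body. *Arch. Math.*, 8.

Rosen, J.B. (1966). Iterative solution of nonlinear optimal control problems. *SIAM J. Control*, 4.

Schneider, R. (1999). Convex bodies in exceptional relative positions. *J. London Math. Soc.*, 60.

Solis, F.J. and Wets, R.J.-B. (1981). Minimization by random search techniques. *Math. Oper. Res.*, 6.

Spielman, D.A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51.

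Yu, P., Pong, T.K., and Lu, Z. (2021). Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems. *SIAM J. Optim.*, 31.
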